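\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\notci}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\cd}{\,|\,}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Localised Natural Causal Learning without Adjacency Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teh, Sadeghi and Soo showed that localised natural structure learning (LoNS) algorithms are consistent exactly when adjacency faithfulness, V-ordered upward stability with collider-stability, and modified V-stability hold. We give an algorithm that is consistent under strictly weaker conditions, which are again necessary and sufficient. They allow adjacency faithfulness and both halves of orientation faithfulness to fail simultaneously, and they make no parametric assumption. The main tool is a rigidity theorem: under a weak form of adjacency faithfulness, two DAGs that agree on their common v-configurations have the same skeleton. The algorithm runs in time \(O(n^32^n)\) on \(n\) nodes. It can recover graphs in which almost every edge is hidden by a cancellation, and graphs that are denser than the sparsest Markovian graph by a factor of order \(\sqrt n\). None of the hypotheses can be deleted.
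\end{abstract}

\section{Introduction}

Causal discovery asks for the causal graph behind an observed distribution. Constraint-based methods use only conditional independencies, so their target is the Markov equivalence class of that graph. The standard methods, PC and SGS \citep{sgs}, reach this target under the faithfulness assumption. They use two of its consequences \citep{rams}: adjacency faithfulness to find the edges, and orientation faithfulness to direct them.

The second consequence has been weakened considerably. \citet{sad} introduced natural structure learning algorithms, and \citet{teh} localised them, obtaining the LoNS algorithms and their exact consistency conditions. These algorithms tolerate unfaithful colliders. However, they still delete every edge whose ends are independent given some set, so a single cancelled edge makes them inconsistent.

Several approaches do without adjacency faithfulness. The Sparsest Permutation (SP) algorithm is consistent exactly under the sparsest Markov representation (SMR) assumption \citep{sp}, and its greedy versions need more \citep{gsp,lam}. Among algorithms defined by the existing notions of minimality, SMR is the weakest consistency condition \citep{frame}, but it is incomparable with the conditions for LoNS \citep{teh}. Under causal minimality and triangle faithfulness, unfaithfulness can be detected \citep{zs}, and the very conservative SGS algorithm is sound \citep{sz}; it leaves doubtful non-adjacencies undecided. \citet{marx} give a sound orientation rule in the presence of parity-like interactions, and \citet{jahn} control false discoveries with an output that may represent several equivalence classes.

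This paper has two aims: 1.) to identify the true equivalence class, cancelled edges included, under conditions strictly weaker than those of \citet{teh}; 2.) to do so in single exponential time. The difficulty is that the ends of a cancelled edge and the ends of an unfaithful collider can both look unrelated. We show that the skeleton is nevertheless determined once a rule for orienting v-configurations is fixed, whatever that rule is.

Section \ref{bg} recalls the background. Section \ref{tm} presents the theory and the algorithm, and Section \ref{comp} compares them with LoNS and SP. The proofs are in the supplementary material.

\section{Background}\label{bg}

\subsection{Graphs}

Let \(P\) be the joint distribution of random variables \((X_i)_{i\in V}\), where \(|V|=n\), and write \(A\ci B\cd C\) for conditional independence under \(P\). A \emph{separating set} of distinct nodes \(i,j\) is a set \(C\subseteq V\sm\{i,j\}\) with \(i\ci j\cd C\). The undirected graph \(\sk(P)\) joins the pairs that have no separating set.

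For a directed acyclic graph (DAG) \(G\), we write \(\sk(G)\) for its skeleton and \(\pa_G(j)\) for the parents of \(j\). Adjacency is denoted by \(i\sim j\), or by \(i\sim_G j\) if the graph needs naming. Given a topological order, \(\pre_G(j)\) is the set of nodes before \(j\). A \emph{v-configuration} is a path \(i\sim k\sim j\) with non-adjacent ends. It is a \emph{collider} if \(i\to k\leftarrow j\), and a \emph{non-collider} otherwise. A \emph{triangle} is a set of three pairwise adjacent nodes.

The distribution \(P\) is \emph{Markovian} to \(G\) if every d-separation in \(G\) is a conditional independence of \(P\). In that case, for \(G\) with node set \(V\), every edge of \(\sk(P)\) is an edge of \(\sk(G)\). DAGs with the same d-separations are \emph{Markov equivalent}.

\begin{defn}[Cancelled edges]
An edge of \(G\) is \emph{cancelled} if its ends have a separating set. The distribution \(P\) is \emph{adjacency faithful} wrt \(G\) if no edge of \(G\) is cancelled.
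\end{defn}

Throughout, \(P\) is Markovian to the true causal DAG \(G_0\), and algorithms have access to a conditional independence oracle for \(P\). An algorithm is \emph{consistent} if it returns a DAG Markov equivalent to \(G_0\).

\subsection{Localised Natural Structure Learning Algorithms}

It will be convenient to attach stability to triples of nodes rather than to graphs.

\begin{defn}[Stable triples]
A triple \((i,k,j)\) of distinct nodes is \emph{up-stable} if
\[
i\ci j\cd C\ \Rightarrow\ i\ci j\cd C\cup\{k\}\qquad\text{for all }C\subseteq V\sm\{i,j,k\},
\]
and \emph{down-stable} if the reverse implication holds for all such \(C\).
\end{defn}

\begin{defn}[V-OUS and collider-stability; \citealp{teh}]
The distribution \(P\) is \emph{V-ordered upward stable (V-OUS)} wrt \(G\) if every non-collider of \(G\) is up-stable. It is \emph{collider-stable} wrt \(G\) if, for every collider \(i\to k\leftarrow j\), some separating set of \(i,j\) omits \(k\).
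\end{defn}

Collider-stability follows from the Markov property. Let \(\mathcal L(P)\) be the set of DAGs with skeleton \(\sk(P)\) wrt which \(P\) is V-OUS and collider-stable. A \emph{LoNS algorithm} is one whose output lies in \(\mathcal L(P)\). The distribution \(P\) is \emph{modified V-stable} if all members of \(\mathcal L(P)\) are Markov equivalent \citep[Remark 4]{teh}. The following is the result that we improve.

\begin{prop}[Theorem 1 of \citealp{teh}]\label{old}
LoNS algorithms are consistent if and only if:
\begin{enumerate}
\item \(P\) is adjacency faithful wrt \(G_0\);
\item \(P\) is V-OUS and collider-stable wrt \(G_0\);
\item \(P\) is modified V-stable.
\end{enumerate}
\end{prop}

\section{Theory and Methods}\label{tm}

We relax Conditions 1 and 3 of Proposition \ref{old}, keep Condition 2, and then construct an algorithm for the relaxed conditions.

\subsection{Theory}

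\begin{defn}[Weak adjacency faithfulness]\label{waf}
The distribution \(P\) is \emph{weakly adjacency faithful} wrt \(G\) if it is Markovian to \(G\) and the following hold.
\begin{enumerate}
\item[(W1)] \emph{(Minimality).} \(P\) is not Markovian to any graph obtained by deleting an edge of \(G\).
\item[(W2)] \emph{(Triangle faithfulness).} If \(\{i,k,j\}\) is a triangle and \(C\) is a separating set of \(i,j\), then \(k\notin C\) if \(i\to k\leftarrow j\), and \(k\in C\) otherwise.
\item[(W3)] \emph{(Cancelled edges next to triangles).} There is a topological order \(<\) of \(G\) with the following property. Suppose that \(i\sim k\to j\) with \(i<j\), that the edge \(i\sim k\) is cancelled, and that \(k\) is adjacent to another parent of \(j\). Then every separating set of \(i,j\) contains \(k\).
\item[(W4)] \emph{(Composition at cancelled edges).} For each cancelled edge, with ends \(i,j\) in either order, each further node \(k\), and each \(C\subseteq V\sm\{i,j,k\}\),
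\[
i\ci j\cd C\ \text{ and }\ i\ci k\cd C\quad\Rightarrow\quad i\ci j\cd C\cup\{k\}.
\]
\item[(W5)] \emph{(Intersection at cancelled edges).} For the same \(i,j,k,C\),
\[
i\ci j\cd C\cup\{k\}\ \text{ and }\ i\ci k\cd C\cup\{j\}\quad\Rightarrow\quad i\ci j\cd C.
\]
\end{enumerate}
\end{defn}

Condition (W1) is the causal minimality of \citet{sgs}, and (W2) is due to \citet{zs}. Conditions (W4) and (W5) follow from the composition and intersection properties, so they hold for every non-degenerate Gaussian. Conditions (W2) and (W3) are empty if \(G\) has no triangle. A violation of any of the five involves a cancelled edge, so all five follow from adjacency faithfulness.

Two DAGs \emph{agree} if every triple that is a v-configuration in both is a collider in both or in neither. By \citet{vp}, DAGs that agree and have the same skeleton are Markov equivalent. Under weak adjacency faithfulness, the hypothesis on skeletons is redundant.

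\begin{theorem}[Rigidity]\label{rigid}
Let \(P\) be weakly adjacency faithful wrt both \(G\) and \(H\). If \(G\) and \(H\) agree, then they are Markov equivalent.
\end{theorem}

A \emph{labelling} marks each triple \((i,k,j)\), identified with \((j,k,i)\), as ``collider'' or ``non-collider''. A DAG \emph{follows} the labelling if each of its v-configurations is oriented as marked. Any two DAGs that follow one labelling agree. Thus Theorem \ref{rigid} turns every orientation rule into a method that identifies the skeleton as well. Here is the simplest instance, which assumes nothing about colliders outside triangles.

\begin{cor}[Non-colliders suffice]\label{half}
Let \(P\) satisfy composition and intersection. Consider the DAGs to which \(P\) is Markovian, which satisfy (W1) and (W2), and in which the middle node of each non-collider lies in every separating set of its ends. All these DAGs are Markov equivalent.
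\end{cor}

To cover the whole of Proposition \ref{old}, we use a finer labelling.

\begin{defn}[Settled triples and weak V-stability]
A v-configuration of \(\sk(P)\) is \emph{settled} if \(\mathcal L(P)\) is non-empty and the v-configuration is a collider in all of its members or in none. All other triples are \emph{unsettled}. The distribution \(P\) is \emph{weakly V-stable} wrt \(G\) if each unsettled up-stable v-configuration of \(G\) is a collider exactly when it is down-stable.
\end{defn}

Under the conditions of Proposition \ref{old}, every v-configuration of \(G_0\) is settled, and weak V-stability asks for nothing.

\begin{defn}[The labelling \(\lambda_P\)]
A settled triple is marked with its orientation in \(\mathcal L(P)\). An unsettled triple is marked ``non-collider'' if it is up-stable and not down-stable, and ``collider'' otherwise.
\end{defn}

\begin{prop}[Characterisation]\label{char}
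Let \(P\) be weakly adjacency faithful wrt \(G\). Then \(G\) follows \(\lambda_P\) if and only if \(P\) is V-OUS and weakly V-stable wrt \(G\).
\end{prop}

\begin{defn}[Skeleton-free LoNS (SF-LoNS) algorithm]
A DAG \(G\) is \emph{admissible} if it follows \(\lambda_P\) and \(P\) is weakly adjacency faithful wrt \(G\). An algorithm is \emph{SF-LoNS} if it returns an admissible DAG on \(V\) when there is one, and an error otherwise.
\end{defn}

In contrast with LoNS, the skeleton of the output is not prescribed.

\begin{theorem}[Sufficient and necessary consistency conditions for SF-LoNS]\label{main}
An SF-LoNS algorithm is consistent if and only if, for some DAG \(G\) Markov equivalent to \(G_0\):
\begin{enumerate}
\item \(P\) is weakly adjacency faithful wrt \(G\);
\item \(P\) is V-OUS wrt \(G\);
\item \(P\) is weakly V-stable wrt \(G\).
\end{enumerate}
These conditions are strictly weaker than those of Proposition \ref{old}, even for Gaussian distributions.
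\end{theorem}

\begin{prop}[No hypothesis can be deleted]\label{sharp}
Omit any one of the seven conditions (W1)--(W5), V-OUS and weak V-stability. Then some \(P\) is Markovian to two DAGs that are not Markov equivalent, and satisfies the other six conditions wrt both. When (W3) is omitted, \(P\) can be taken Gaussian.
\end{prop}

\begin{remark}
It is tempting to replace adjacency faithfulness by minimality and triangle faithfulness alone, since these suffice for detecting unfaithfulness. The case of (W3) shows that no algorithm is consistent under the resulting conditions, even for Gaussians.
\end{remark}

\subsubsection{Realising and Interpreting the Conditions}

By a \emph{Gaussian SEM} on \(G\) we mean a linear structural equation model with a non-zero coefficient on each edge of \(G\) and independent Gaussian errors of positive variance.

\begin{prop}[The Gaussian case]\label{gauss}
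Let \(P\) be induced by a Gaussian SEM on \(G_0\).
\begin{enumerate}
\item Conditions (W1), (W4) and (W5) hold.
\item If a collider is up-stable, then one of its two edges is cancelled and its ends have a second common child.
\item Under (W2), weak V-stability holds if and only if every up-stable collider is down-stable.
\end{enumerate}
Hence, if \(G_0\) has no triangle, SF-LoNS algorithms are consistent if and only if V-OUS holds and every up-stable collider is down-stable. If, in addition, no two nodes have two common children, then V-OUS alone is necessary and sufficient.
\end{prop}

In the last case, Condition 1 of Proposition \ref{old} has been removed with nothing in its place.

\subsection{Construction of an SF-LoNS Algorithm}

We build admissible DAGs on subsets \(W\subseteq V\), adding one sink at a time. For a DAG on \(W\), the Markov property refers to the marginal of \(P\) on \(W\). Separating sets, cancelled edges and \(\lambda_P\) always refer to the whole of \(V\).

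\begin{algorithm}[ht]
\caption{Skeleton-free localised natural structure learning}\label{alg}
\textbf{Input}: Conditional independence oracle for \(P\)\\
\textbf{Output}: DAG \(G(P)\), or an error
\begin{algorithmic}[1]
\State Query all statements \(i\ci j\cd C\), and compute \(\lambda_P\).
\State Store the empty graph as \(G_\emptyset\).
\For{each non-empty \(W\subseteq V\) by increasing size, and each \(j\in W\) with \(G_{W\sm\{j\}}\) stored}
\State Let \(A=\{i\in W\sm\{j\}: i\notci j\cd W\sm\{i,j\}\}\).
\State Append \(j\) to \(G_{W\sm\{j\}}\) as the last node, with parent set \(A\).
\State If the result is admissible, using the order of appending in (W3), store it as \(G_W\).
\EndFor
\State \textbf{return} \(G_V\) if it is stored, and an error otherwise.
\end{algorithmic}
\end{algorithm}

\begin{prop}[Algorithm \ref{alg} is SF-LoNS]\label{algprop}
Algorithm \ref{alg} is an SF-LoNS algorithm. It can be run with \(O(n^22^n)\) oracle queries and \(O(n^32^n)\) further operations, counting a table look-up as one operation.
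\end{prop}

\begin{remark}
Dynamic programming over sinks is familiar from score-based learning \citep{silander}, where it relies on the score being a sum over nodes. Admissibility does not decompose in this way, because it constrains pairs of edges with different heads. It is Theorem \ref{rigid} that allows us to keep a single graph for each subset.
\end{remark}

\section{Theoretical Comparisons}\label{comp}

\subsection{Comparison to LoNS Algorithms}

By Theorem \ref{main}, SF-LoNS algorithms are consistent whenever LoNS algorithms are. The next family shows how far the converse can fail. It combines a cancellation around a four-cycle, of the kind discussed by \citet{zs}, with a cancellation between two colliders, of the kind used by \citet{teh}.

\begin{example}\label{ex}
Fix \(a,b\geq1\). Take the \(n=a+b+4\) nodes \(t,u_1,\dots,u_a,y,c,v_1,\dots,v_b,w\), with independent standard Gaussian errors. Writing \(S=X_{u_1}+\dots+X_{u_a}\), let
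\begin{align*}
X_t&=\epsilon_t, & X_{u_1}&=X_t+\epsilon_{u_1}, & X_{u_i}&=\epsilon_{u_i}\quad(i\geq2),\\
X_y&=S+\epsilon_y, & X_c&=X_y+\epsilon_c,\\
X_{v_l}&=X_c-S+\epsilon_{v_l}, & X_w&=X_c+S+\epsilon_w.
\end{align*}
The DAG \(G_0\) of this SEM has \(ab+2a+b+3\) edges.
\end{example}

\begin{prop}[SF-LoNS goes beyond LoNS]\label{beyond}
In Example \ref{ex}, SF-LoNS algorithms are consistent, although:
\begin{enumerate}
\item all \(ab\) edges \(u_i\to v_l\) are cancelled;
\item the non-collider \(t\to u_1\to v_1\) is unfaithful, as \(t\ci v_1\);
\item the collider \(u_1\to w\leftarrow c\) is unfaithful and not even down-stable, as \(u_1\ci c\cd\{y,v_1,w\}\) and \(u_1\notci c\cd\{y,v_1\}\).
\end{enumerate}
\end{prop}

With \(a=b\to\infty\), the proportion of true edges missing from \(\sk(P)\), and so from every LoNS output, tends to one.

\subsection{Comparison to the Sparsest Permutation (SP) Algorithm}

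Call a DAG \emph{sparsest} if it has the fewest edges among the DAGs to which \(P\) is Markovian. The SMR assumption says that all sparsest DAGs are Markov equivalent to \(G_0\).

\begin{prop}[Consistency beyond SMR]\label{smr}\leavevmode
\begin{enumerate}
\item In Example \ref{ex} with \(a=b^2\), the true graph has at least \((1-o(1))n^{3/2}\) edges, while a sparsest DAG has at most \(4n\).
\item Consider the algorithm that returns a sparsest DAG if all sparsest DAGs are Markov equivalent, and runs Algorithm \ref{alg} otherwise. It is consistent under SMR, and under the conditions of Proposition \ref{old}. It is also consistent in Example \ref{ex} with \(a=b=1\), where both of these fail.
\end{enumerate}
\end{prop}

The consistency condition of the combined algorithm is therefore strictly weaker than the disjunction of those for SP and LoNS. The time bound of Proposition \ref{algprop} is claimed for Algorithm \ref{alg} only.

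\section{Conclusion and Future Work}

Adjacency faithfulness is necessary for LoNS algorithms because they fix the skeleton before orienting it. Theorem \ref{rigid} shows that the orientation rule can itself determine the skeleton. The resulting algorithm has two properties:
\begin{enumerate}
\item Its exact consistency conditions are strictly weaker than those for LoNS, and they cover distributions on which SP fails.
\item It runs in single exponential time.
\end{enumerate}

All our results assume an oracle, and we have not studied finite samples. Proposition \ref{sharp} shows that no hypothesis can be deleted, but leaves room for weakening them individually, (W3) in particular. We also leave open whether admissible DAGs of bounded degree can be found in polynomial time, and whether Theorem \ref{rigid} has an analogue for ancestral graphs.

\newpage
\appendix
\begin{center}
{\Large Supplementary Material}
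\end{center}

\section{Proofs}

Conditional independence is symmetric, and \(A\ci B\cup B'\cd C\) holds if and only if both \(A\ci B\cd C\) and \(A\ci B'\cd B\cup C\) hold. The two forward implications are called decomposition and weak union, and the converse is contraction. We also rely on two classical results.

\begin{prop}[\citealp{ldll}]\label{ordered}
Fix a topological order of \(G\). Then \(P\) is Markovian to \(G\) if and only if \(j\ci\pre_G(j)\sm\pa_G(j)\cd\pa_G(j)\) for every node \(j\).
\end{prop}

\begin{prop}[\citealp{vp}]\label{vpprop}
Two DAGs on the same nodes are Markov equivalent exactly when they have the same skeleton and the same colliders.
\end{prop}

If \(P\) is Markovian to \(G\), then Proposition \ref{ordered} gives:
\begin{equation}\label{sep}
\text{if \(i<j\) are non-adjacent, then \(\pa_G(j)\) and \(\pre_G(j)\sm\{i\}\) are separating sets of \(i,j\).}
\end{equation}

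The second part of the next lemma is a version of a known fact about Gaussian precision matrices; see \citet{ng}.

\begin{lemma}\label{del}
Let \(P\) be Markovian to a DAG \(D\) on \(W\), with a fixed topological order. Let \(i\to j\) be an edge of \(D\) whose ends, in either order, satisfy the implication in (W5).
\begin{enumerate}
\item \(P\) is Markovian to \(D\) with \(i\to j\) deleted if and only if \(i\ci j\cd\pre_D(j)\sm\{i\}\).
\item If \(i,j\) have no common child in \(D\) and \(i\ci j\cd W\sm\{i,j\}\), then \(i\ci j\cd\pre_D(j)\sm\{i\}\).
\end{enumerate}
\end{lemma}

\begin{proof}
1. Necessity follows from \eqref{sep}. For sufficiency, suppose that \(i\ci j\cd C\), where \(\pa_D(j)\sm\{i\}\subseteq C\subseteq\pre_D(j)\sm\{i\}\), and that \(k\in C\) is not a parent of \(j\). By Proposition \ref{ordered}, \(j\ci k\cd(C\sm\{k\})\cup\{i\}\), so (W5) gives \(i\ci j\cd C\sm\{k\}\). Repeating this, we reach \(i\ci j\cd\pa_D(j)\sm\{i\}\). Contraction now gives the condition of Proposition \ref{ordered} at \(j\) for the smaller graph, and the conditions at the other nodes are unchanged.

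2. Let \(T\) be an initial segment of the order with \(i,j\in T\) and \(i\ci j\cd T\sm\{i,j\}\). Suppose that its last node \(k\) is not \(j\). Some \(m\in\{i,j\}\) is not a parent of \(k\), so \(m\ci k\cd T\sm\{m,k\}\) by \eqref{sep}. Then (W5) gives \(i\ci j\cd T\sm\{i,j,k\}\). Start from \(T=W\) and repeat until \(j\) is last.
\end{proof}

The implications in (W4) and (W5) hold trivially for an edge that is not cancelled. Under weak adjacency faithfulness they therefore hold for every edge.

\begin{lemma}\label{agree}
Under the hypotheses of Theorem \ref{rigid}, let \(x\sim k\sim y\) be a path in both \(G\) and \(H\), oriented as \(x\to k\leftarrow y\) in exactly one of them. Then \(x\) and \(y\) are adjacent in both graphs.
\end{lemma}

\begin{proof}
Since the graphs agree, \(x\) and \(y\) are adjacent in at least one, say \(H\). Suppose that they are non-adjacent in \(G\), with \(x\) before \(y\) in a topological order of \(G\). The separating set \(\pre_G(y)\sm\{x\}\) omits \(k\) exactly when \(x\to k\leftarrow y\) in \(G\). By (W2), it omits \(k\) exactly when \(x\to k\leftarrow y\) in \(H\). This is a contradiction.
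\end{proof}

To prove Theorem \ref{rigid}, we remove the sinks of \(G\) one by one and marginalise them out of \(H\). Recursive removal of variables is used under faithfulness by \citet{marvel}, and the marginalisation in Step 2 below is the arc reversal construction of \citet{shachter}. Here marginalisation may add edges to \(H\), and the hypotheses say nothing about these edges. The invariant (I2) keeps them under control.

\begin{proof}[Proof of Theorem \ref{rigid}]
The proof applies when the common node set of \(G\) and \(H\) is any \(W_0\subseteq V\). Let \(<_G\) and \(<_H\) be the orders given by (W3). By \eqref{sep}, an edge of either graph whose ends are non-adjacent in the other is cancelled.

Call an edge of \(H\) \emph{surplus} if its ends are non-adjacent in \(G\). By symmetry and Proposition \ref{vpprop}, it suffices to show that there is no surplus edge. Suppose otherwise, and choose a surplus edge \(u\to c\) with \(c\) as early as possible in \(<_H\).

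A \emph{stage} is a pair \((W,D)\), where \(W\) is an initial segment of \(<_G\) and \(D\) is a DAG on \(W\), with the following properties.
\begin{enumerate}
\item[(I1)] The order \(<_H\) is topological for \(D\), every edge of \(H\) within \(W\) belongs to \(D\), and \(P\) is Markovian to \(D\).
\item[(I2)] Call an edge of \(D\) \emph{added} if it is not in \(H\). Every added edge \(x\to y\) satisfies \(x\not\sim_G y\) and \(x<_G y\). It also has a \emph{witness}: a node \(z\) such that \(x\to z\) is a surplus edge and \(z\to y\) is an edge of both \(G\) and \(H\).
\item[(I3)] We have \(u,c\in W\) and \(u\notci c\cd(\pre_H(c)\cap W)\sm\{u\}\).
\end{enumerate}
The pair \((W_0,H)\) is a stage, by (W1) and Lemma \ref{del}(1). We show that every stage yields a stage with one node fewer, which is impossible.

Let \((W,D)\) be a stage, and let \(j\) be the last node of \(W\) in \(<_G\). A \emph{shared neighbour} is a node of \(W\) that is adjacent to \(j\) in both \(G\) and \(H\). It is necessarily a parent of \(j\) in \(G\). A \emph{shared child} is a shared neighbour \(y\) with \(j\to y\) in \(H\). We record three facts.
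\begin{enumerate}
\item[(a)] If \(y\) is a shared child and \(z\neq y\) is a shared neighbour, then \(z\) and \(y\) are adjacent in both \(G\) and \(H\).
\item[(b)] If \(y\) is a shared child, \(x\to y\) in \(H\), \(x\neq j\) and \(x\not\sim_H j\), then \(x\to y\) is surplus.
\item[(c)] Every edge of \(D\) out of \(j\) is an edge of \(H\).
\end{enumerate}
Fact (a) is Lemma \ref{agree} for the path \(z\sim j\sim y\). For (b), if \(x\sim_G y\), then Lemma \ref{agree} for the path \(x\sim y\sim j\) would give \(x\sim_H j\). Fact (c) holds because added edges point forwards in \(<_G\).

\medskip\noindent\textbf{Step 1: deleting the surplus edges at \(j\).}
List the nodes of \(W\) that are joined to \(j\) by a surplus edge, from last to first in \(<_H\). We delete their edges with \(j\) from \(D\) in this order, and show that \(P\) remains Markovian. Let \(i\) be the next node in the list and \(D'\) the current graph. By \eqref{sep} for \(G\),
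\begin{equation}\label{rest}
i\ci j\cd W\sm\{i,j\}.
\end{equation}

Suppose that \(i\) and \(j\) have a common child \(k\) in \(D'\). By (c), the edge \(j\to k\) is in \(H\). It is not surplus, since \(i<_H k\) and it would already have been deleted. So \(k\) is a shared child. There are two cases.
\begin{itemize}
\item If \(i\to k\) is in \(H\), then \eqref{rest} contradicts (W2) for the triangle \(\{i,k,j\}\) of \(H\).
\item If \(i\to k\) is added, let \(z\) be its witness. Then \(z<_G k\), so \(z\neq j\). The edge \(z\to k\) is not surplus, so \(z\sim_H j\) by (b). In \(H\) we thus have \(i\sim j\to k\) with \(i<_H k\), the edge \(i\sim j\) is cancelled, and \(j\) is adjacent to the parent \(z\) of \(k\). By (W3), every separating set of \(i,k\) contains \(j\). But \(\pa_G(k)\) is such a set, by (I2) and \eqref{sep}, and it omits \(j\).
\end{itemize}

Hence there is no common child. By \eqref{rest} and Lemma \ref{del}(2), the ends of the edge are independent given the other nodes of \(W\) that precede its head in \(<_H\). By Lemma \ref{del}(1), \(P\) remains Markovian after the deletion. By (I3), the edge is not \(u\to c\). As this applies to every node in the list, \(j\notin\{u,c\}\).

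Let \(D^\circ\) be the graph obtained at the end. It has two further properties.
\begin{enumerate}
\item[(d)] Every child of \(j\) in \(D^\circ\) is a shared child.
\item[(e)] Suppose that \(x\sim_H j\) and that, in \(D^\circ\), the node \(x\) is adjacent to \(j\) or has a common child with \(j\). Then \(x\) is a shared neighbour.
\end{enumerate}
Indeed, a node in the list is not adjacent to \(j\) in \(D^\circ\), and it had no common child with \(j\) when its edge was deleted. This gives (e), and (d) follows from (c) and (e).

\medskip\noindent\textbf{Step 2: marginalising \(j\).}
For each child \(y\) of \(j\) in \(D^\circ\), put \(T_y=(\pre_H(y)\cap W)\sm\{j\}\). Let \(B_y\subseteq T_y\) consist of the parents of \(j\), the children \(y'<_H y\) of \(j\), and the parents other than \(j\) of these children, all taken in \(D^\circ\). This is the Markov blanket of \(j\) in the ancestral set \(T_y\cup\{j\}\) of \(D^\circ\), so
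\begin{equation}\label{blanket}
j\ci T_y\sm B_y\cd B_y.
\end{equation}
Form \(D^-\) from \(D^\circ\) by removing \(j\) and, for each such child \(y\), making every node of \(B_y\) a parent of \(y\).

We check (I1) for \((W\sm\{j\},D^-)\). Only the Markov property needs an argument, and we use Proposition \ref{ordered}. At a node that was not a child of \(j\), its condition follows by decomposition. At a child \(y\), let \(Q=\pa_{D^-}(y)\). Weak union gives
\[
j\ci T_y\sm Q\cd Q\qquad\text{and}\qquad y\ci T_y\sm Q\cd Q\cup\{j\}.
\]
Contraction and decomposition then give \(y\ci T_y\sm Q\cd Q\).

\medskip\noindent\textbf{Step 3: checking (I2).}
Added edges inherited from \(D\) keep their properties. So let \(y\) be a child of \(j\) in \(D^\circ\), and let \(x\in B_y\) be such that \(x\to y\) is not in \(H\). Since \(x<_H y\), we have \(x\not\sim_H y\). By (d), \(y\) is a shared child, so (e) and (a) show that \(x\not\sim_H j\). In particular, \(x\) is not a child of \(j\) in \(D^\circ\).

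We claim that there is a shared neighbour \(z<_H y\) such that \(x\to z\) is a surplus edge. By the definition of \(B_y\), one of the following holds, where \(y'<_H y\) denotes a child of \(j\) in \(D^\circ\).
\begin{itemize}
\item The edge \(x\to j\) is in \(D^\circ\). It is then added, and we take its witness as \(z\).
\item The edge \(x\to y'\) is in \(H\). By (d) and (b), we can take \(z=y'\).
\item The edge \(x\to y'\) is added. Let \(z\) be its witness. Then \(z<_G y'\), so \(z\in W\sm\{j\}\) and the edge \(z\to y'\) is in \(D^\circ\). This edge is not surplus, so \(z\sim_H j\) by (b). By (e), \(z\) is a shared neighbour, and \(z<_H y'<_H y\).
\end{itemize}
This proves the claim. By (a), \(\{z,y,j\}\) is a triangle in both \(G\) and \(H\), and \(z\to y\) in \(H\).

Suppose that \(x\sim_G y\). This edge is cancelled, because \(x\not\sim_H y\). In \(G\) we have \(x\sim y\to j\) with \(x<_G j\), and \(y\) is adjacent to the parent \(z\) of \(j\). By (W3) for \(G\), every separating set of \(x,j\) contains \(y\). But \(x\not\sim_H j\), and both nodes precede \(y\) in \(<_H\), so \eqref{sep} for \(H\) gives a separating set without \(y\). Therefore \(x\not\sim_G y\).

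In \(H\) we have \(x\to z\to y\), the edge \(x\to z\) is cancelled, and \(z\) is adjacent to the parent \(j\) of \(y\). By (W3) for \(H\), every separating set of \(x,y\) contains \(z\). By \eqref{sep} for \(G\), the node \(z\) is then a parent in \(G\) of whichever of \(x,y\) comes later in \(<_G\). Since \(z\not\sim_G x\), we obtain \(x<_G y\) and \(z\to y\) in \(G\). So (I2) holds for \(x\to y\), with witness \(z\).

\medskip\noindent\textbf{Step 4: checking (I3).}
We know that \(j\notin\{u,c\}\). If \(c<_H j\), the conditioning set in (I3) does not change. Let \(j<_H c\), put \(C=(\pre_H(c)\cap W)\sm\{u,j\}\), and suppose that \(u\ci c\cd C\). We derive \(u\ci c\cd C\cup\{j\}\), which contradicts (I3) for \((W,D)\).

If \(j\) is not a parent of \(c\) in \(D^\circ\), then \(c\ci j\cd C\cup\{u\}\), and contraction and weak union give the statement.

Otherwise \(c\) is a shared child. We have \(u\not\sim_H j\), since otherwise (W2) for the triangle \(\{u,j,c\}\) would force \(j\in C\). Every added edge of \(D\) has its head after \(c\) in \(<_H\): its witness precedes that head, and is itself the head of a surplus edge. It follows that \(u\) is not adjacent to \(j\) in \(D^\circ\). It also follows that an edge \(u\to y'\) of \(D^\circ\), with \(y'<_H c\) a child of \(j\), would be in \(H\). By (b) it would be surplus, contrary to the choice of \(c\). Hence \(u\notin B_c\), and \eqref{blanket} with weak union gives \(u\ci j\cd C\). Now (W4) for the edge \(u\to c\) of \(H\) gives \(u\ci c\cd C\cup\{j\}\).

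\medskip
Thus \((W\sm\{j\},D^-)\) is a stage, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{half}]
Conditions (W4) and (W5) follow from composition and intersection. Condition (W3) follows from (W2) if \(i\sim j\), and from the assumption on non-colliders otherwise. Mark \((i,k,j)\) as ``non-collider'' if every separating set of \(i,j\) contains \(k\), and as ``collider'' otherwise. By assumption and \eqref{sep}, all the DAGs considered follow this labelling. Apply Theorem \ref{rigid}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{char}]
\textbf{If}: Let \(G^*\) be \(G\) with its cancelled edges deleted, so that \(\sk(G^*)=\sk(P)\). We show that \(G^*\in\mathcal L(P)\), adapting the argument of \citet[Lemma 1]{sz}. Let \(i\sim k\sim j\) be a v-configuration of \(G^*\).

If it is also a v-configuration of \(G\), the required property follows from V-OUS for a non-collider, and from \eqref{sep} for a collider. Otherwise it is a triangle of \(G\), the pair \(i,j\) has a separating set, and (W2) applies. For a non-collider, every separating set contains \(k\), so the triple is up-stable. For a collider, every separating set omits \(k\).

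Hence \(G^*\in\mathcal L(P)\), and the settled v-configurations of \(G\) are oriented as marked. An unsettled v-configuration that is not up-stable is a collider by V-OUS, as marked. One that is up-stable is oriented as marked by weak V-stability.

\textbf{Only if}: Every triple marked ``non-collider'' is up-stable. For an unsettled triple this is part of the definition, and a settled one is a non-collider in a member of \(\mathcal L(P)\). So V-OUS holds. Weak V-stability is immediate from the definition of \(\lambda_P\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{char}, Conditions 1--3 say that \(G\) is admissible.

\textbf{If}: As an admissible DAG exists, the algorithm returns one. It agrees with \(G\), since both follow \(\lambda_P\). By Theorem \ref{rigid}, it is Markov equivalent to \(G\), and hence to \(G_0\).

\textbf{Only if}: Take \(G\) to be the output.

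Now assume the conditions of Proposition \ref{old}. Then \(G_0\) has no cancelled edge. So (W2)--(W5) are empty, and (W1) follows from \eqref{sep}. V-OUS is assumed. Moreover \(G_0\in\mathcal L(P)\), so modified V-stability and Proposition \ref{vpprop} show that every v-configuration of \(G_0\) is settled. Thus Conditions 1--3 hold with \(G=G_0\). Strictness follows from Proposition \ref{beyond}, whose proof uses only the equivalence just established.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gauss}]
Fix a topological order. Write \(\beta_{ij}\) for the coefficient of \(i\to j\), taken to be zero if there is no such edge, and \(\sigma_j^2\) for the error variances. For an initial segment \(T\) containing \(i<j\), the \((i,j)\) entry of the precision matrix of \(X_T\) is
\begin{equation}\label{prec}
-\frac{\beta_{ij}}{\sigma_j^2}+\sum_{k\in T}\frac{\beta_{ik}\beta_{jk}}{\sigma_k^2}.
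\end{equation}
It vanishes exactly when \(i\ci j\cd T\sm\{i,j\}\).

1. Non-degenerate Gaussians satisfy composition and intersection, which gives (W4) and (W5). Condition (W1) follows from Lemma \ref{del}(1) and \eqref{prec} with \(T=\pre(j)\cup\{j\}\).

2. Let \(i\to k\leftarrow j\) be an up-stable collider, and put \(C=\pre(k)\sm\{i,j\}\). If \(k\) were the only common child, \eqref{prec} would give \(i\ci j\cd C\) and \(i\notci j\cd C\cup\{k\}\), contrary to up-stability. Next, by \eqref{sep}, some separating set \(C'\) omits \(k\), and \(C'\cup\{k\}\) is also a separating set. The identity
\[
\Cov(X_i,X_j\cd X_{C'\cup\{k\}})=\Cov(X_i,X_j\cd X_{C'})-\frac{\Cov(X_i,X_k\cd X_{C'})\Cov(X_j,X_k\cd X_{C'})}{\Var(X_k\cd X_{C'})}
\]
shows that \(i\ci k\cd C'\) or \(j\ci k\cd C'\).

3. Write a non-collider as \(i\sim k\to j\) with \(i<j\), and put \(C=\pre(j)\sm\{i,k\}\). Then \(i\notci k\cd C\). This follows from (W2) if \(i\) and \(k\) have a common child in \(C\), and from \eqref{prec} otherwise. Hence
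\[
\Cov(X_i,X_j\cd X_C)=\beta_{kj}\Cov(X_i,X_k\cd X_C)\neq0,
\]
while \(i\ci j\cd C\cup\{k\}\). So no non-collider is down-stable, and weak V-stability is a condition on colliders only. By part 2, an up-stable collider is not a v-configuration of \(\sk(P)\), so it is unsettled. This proves part 3.

If \(G_0\) has no triangle, then \(P\) is weakly adjacency faithful wrt \(G_0\) by part 1. By Proposition \ref{vpprop}, V-OUS and weak V-stability depend only on the Markov equivalence class. The final statements now follow from Theorem \ref{main} and parts 2 and 3.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Six of the cases have small examples, of familiar types.
\begin{itemize}
\item \emph{Without (W1).} Take two independent variables, with the empty graph and \(1\to2\).

\item \emph{Without (W2).} Take a Gaussian faithful to \(1\to3\leftarrow2\), and compare this DAG with the complete DAG in the order \(1,3,2\). The only v-configuration is not up-stable, and (W3) is empty in both graphs.

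\item \emph{Without (W4).} Let \(X_1,X_2\) be independent fair bits and \(X_3=X_1+X_2 \bmod 2\). Compare \(1\to3\leftarrow2\) with \(1\to2\leftarrow3\). The only separating set of each pair is empty, so (W5) is vacuous and no triple is up-stable.

\item \emph{Without (W5).} Let \(X_1=X_2=X_3\) be a fair bit. Compare \(1\to2\to3\) with \(1\to3\to2\). The only separating set of each pair is the third node, so (W4) is vacuous, and each triple is up-stable but not down-stable.

\item \emph{Without V-OUS.} Let \(X_3=X_1+X_2+\epsilon_3\) and \(X_4=X_1-X_2+\epsilon_4\), with \(X_1,X_2,\epsilon_3,\epsilon_4\) independent standard Gaussians. Then \(3\ci4\) and \(1\ci2\cd\{3,4\}\). So \(P\) is also induced by a Gaussian SEM on the reversed DAG, with coefficients \(\pm1/3\). There are no triangles, and no v-configuration is up-stable.

\item \emph{Without weak V-stability.} Let \(X_1,X_3\) be independent fair bits and \(X_2=(X_1,X_3)\). Compare \(1\to2\leftarrow3\) with \(1\to2\to3\). No edge is cancelled, and \((1,2,3)\) is up-stable.
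\end{itemize}

\emph{Without (W3).} Let \(X,R,E,E',N,N'\) be independent centred Gaussians with variances \(1,4,2,2,\frac14,\frac14\). On the nodes \(x,y,d,w,d',w'\), put \(X_x=X\), \(X_y=Y=X+R\), and
\[
X_d=Y+E,\qquad X_w=\tfrac12E+\tfrac14R+N,\qquad X_{d'}=Y+E',\qquad X_{w'}=\tfrac12E'+\tfrac14R+N'.
\]
The six variables
\begin{gather*}
X,\qquad X_w,\qquad X_d-X-2X_w=\tfrac12R-2N,\qquad Y-X_d+X_w=-\tfrac12E+\tfrac14R+N,\\
X_{d'}-Y=E',\qquad X_{w'}-\tfrac12X_{d'}+\tfrac14(X+Y)=N'
\end{gather*}
are uncorrelated. So \(P\) is induced by a Gaussian SEM on the DAG \(G\) with
\[
\pa_G(d)=\{x,w\},\quad\pa_G(y)=\{d,w\},\quad\pa_G(d')=\{y\},\quad\pa_G(w')=\{x,y,d'\}
\]
and sources \(x,w\). Exchanging \((d,w)\) with \((d',w')\) preserves \(P\), and turns \(G\) into a DAG in which \(x\not\sim d\). It therefore suffices to verify the six conditions for \(G\). The ends of each of its three colliders have only one common child. By Proposition \ref{gauss}, only (W2) and V-OUS remain.

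The blocks \(\{d,w\}\) and \(\{d',w'\}\) are independent given \((X,Y)\). For a conditioning set \(C\) that avoids \(x\) and \(y\), let \(K\) be \(12\) times the precision matrix of \((X,Y)\) given \(X_C\). Then \((K_{xx},K_{xy},K_{yy})\) is \((15,-3,3)\) plus one contribution from each block. For a node of a block that is not in \(C\), its regression on \(X\), \(Y\) and \(X_C\) depends on \((X,Y)\) through a non-zero multiple of \(\alpha X+Y\). The values for the first block are as follows, and those for the second are the same.
\begin{center}
\begin{tabular}{lcccc}
\toprule
\(C\cap\{d,w\}\) & \(\emptyset\) & \(\{d\}\) & \(\{w\}\) & \(\{d,w\}\)\\
\midrule
Contribution to \(K\) & \((0,0,0)\) & \((0,0,6)\) & \((1,-1,1)\) & \((3,3,9)\)\\
\(\alpha\) for \(d\) & \(0\) & -- & \(1/2\) & --\\
\(\alpha\) for \(w\) & \(-1\) & \(1\) & -- & --\\
\bottomrule
\end{tabular}
\end{center}
The conditional covariance of \(\alpha X+Y\) and \(\alpha'X+Y\) is a positive multiple of
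\[
F(\alpha,\alpha')=K_{xx}-(\alpha+\alpha')K_{xy}+\alpha\alpha'K_{yy}.
\]
If we also condition on \(X\), it is a conditional variance of \(Y\), and so is positive.

Since \(K_{xx}\geq15\) and \(|K_{xy}|\leq5\), we have \(F(\alpha,0)>0\) for \(|\alpha|\leq1\). Hence no edge at \(y\) is cancelled. Also, for every \(C\) avoiding \(d\) and \(w\),
\[
\Cov(X_d,X_w\cd X_C)=1+\tfrac14\Cov(Y,Y-X\cd X_C)\geq1.
\]
So no edge of the two triangles \(\{d,w,y\}\) and \(\{d',w',y\}\) is cancelled, and (W2) holds.

Next take one node from each block, and a set \(C\) of other nodes with \(y\notin C\). If \(x\in C\), the two nodes are dependent, as noted above. If \(x\notin C\), then \(K_{xy}<0\), so \(F>0\) when \(\alpha,\alpha'\geq0\). When \(\alpha=-1\) and \(\alpha'=-1,0,\frac12,1\), the values of \(F\) are \(12,12,12,6\). Thus every separating set of such a pair contains \(y\), and it remains separating when \(x\) is added. This gives up-stability of all non-colliders with middle node \(x\) or \(y\).

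The only other non-collider is \(x\to d\to y\). We have \(x\ci y\cd C\) exactly when \(K_{xy}=0\). For \(d\notin C\), this happens only when \(C=\{d',w'\}\), and adding \(d\) leaves \(K_{xy}\) unchanged. So V-OUS holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{algprop}]
\textbf{Correctness}: Every stored graph is admissible. We show by induction on \(|W|\) that \(G_W\) is stored whenever some DAG \(G\) on \(W\) is admissible. Let \(j\) be the last node in the order given by (W3) for \(G\). By (W1), Lemma \ref{del}(1) and \eqref{sep}, \(\pa_G(j)\) is the set \(A\) in line 4.

The graph \(G-j\) is admissible. Indeed, it inherits the Markov property by Proposition \ref{ordered}, (W1) by Lemma \ref{del}(1), and the other conditions directly. So \(G_{W\sm\{j\}}\) is stored. By Theorem \ref{rigid} on \(W\sm\{j\}\), it has the same skeleton as \(G-j\).

When \(j\) is appended to an admissible graph with parent set \(A\), the new requirements are:
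\begin{itemize}
\item \(j\ci W\sm(A\cup\{j\})\cd A\);
\item (W4) and (W5) for the edges into \(j\);
\item (W2) for the triangles containing \(j\), and the marks of the v-configurations containing \(j\);
\item (W3) for the paths \(i\sim k\to j\).
\end{itemize}
Condition (W1) then follows from the definition of \(A\) and Lemma \ref{del}(1). No other instance of (W3) involves \(j\), because \(j\) is last. On a path through three nodes that include \(j\), both arrows point to the middle node exactly when that node is \(j\). Hence these requirements depend on the smaller graph only through its skeleton. They hold for \(G-j\), so they hold for \(G_{W\sm\{j\}}\), and \(G_W\) is stored.

\textbf{Running time}: There are \(O(n^22^n)\) statements \(i\ci j\cd C\). In \(O(n^32^n)\) operations we tabulate up- and down-stability for each triple. In the same time we record, for each pair, whether it has a separating set, the union and the intersection of its separating sets, and whether the implications in (W4) and (W5) hold. Each pair \((W,j)\) then needs \(O(n^2)\) look-ups, since the first requirement above splits into at most \(n\) tabulated statements by weak union and contraction.

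It remains to find the settled triples. Let \(\mathcal C\) be the v-configurations of \(\sk(P)\) that are not up-stable, and \(\mathcal N\) those whose middle node lies in every separating set of the ends. By definition, \(\mathcal L(P)\) consists of the acyclic orientations of \(\sk(P)\) in which the members of \(\mathcal C\) are colliders and those of \(\mathcal N\) are non-colliders.

For any two sets \(\mathcal C,\mathcal N\), existence of such an orientation can be decided by sink elimination, in the manner of \citet{dor}. Call \(j\) removable from \(W\) if, among the v-configurations within \(W\) that contain \(j\), it is the middle node of all those in \(\mathcal C\) and of none in \(\mathcal N\). If an orientation exists, every non-empty \(W\) has a removable node, namely its last node in a topological order. Conversely, if successive removals exhaust \(V\), directing each edge towards the end removed first gives an orientation as required. So greedy removal decides the question in polynomial time. Running it with one triple added to \(\mathcal C\), and then to \(\mathcal N\), shows whether that triple is settled and with which orientation.
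\end{proof}

\begin{proof}[Proof of Proposition \ref{beyond}]
Write \(Z=X_c\) and \(U=\{u_1,\dots,u_a\}\), and call \(y,w,v_1,\dots,v_b\) the \emph{outer} nodes. Every edge of \(G_0\) has exactly one end in \(U\cup\{c\}\), so there is no triangle. The variables \(X_{v_l}=\epsilon_y+\epsilon_c+\epsilon_{v_l}\) are jointly independent of \(X_{U\cup\{t\}}\). This proves statements 1 and 2.

Given \((S,Z)\), the outer variables are independent of each other and of \(X_{U\cup\{t\}}\). The conditional means of \(X_y,X_w,X_{v_l}\) are \(\frac12(Z+S)\), \(Z+S\) and \(Z-S\), with variances \(\frac12,1,1\). For a conditioning set \(C\), put
\[
s=\Var(S\cd X_{C\cap(U\cup\{t\})}),\qquad p=\tfrac12+|C\cap\{v_1,\dots,v_b\}|,\qquad q=\tfrac12\mathbf 1_{y\in C}+\mathbf 1_{w\in C}.
\]
Here \(s>0\) unless \(U\subseteq C\). If \(s>0\) and \(c\notin C\), the conditional precision of \((S,Z)\) is the quadratic form \(S^2/s+p(Z-S)^2+q(Z+S)^2\). Up to a common positive factor, it follows that
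\begin{equation}\label{cov}
\Var(S\cd X_C)=p+q,\qquad\Cov(S,Z\cd X_C)=p-q,\qquad\Var(Z\cd X_C)=p+q+1/s.
\end{equation}

For \(u_i\notin C\), let \(s_i>0\) be the variance of \(X_{u_i}\) given \(X_{C\cap(U\cup\{t\})}\). The nodes outside \(U\cup\{t\}\) depend on \(X_{U\cup\{t\}}\) only through \(S\). Regressing \(X_{u_i}\) on \(S\) shows that its conditional covariance with any of them is \(s_i/s\) times that of \(S\), and that
\[
\Cov(X_{u_i},X_{u_k}\cd X_C)=\frac{s_is_k}{s^2}\big(\Var(S\cd X_C)-s\big)\qquad(i\neq k).
\]
We obtain three facts.
\begin{enumerate}
\item[(i)] Two outer nodes are independent given \(C\) only if \(U\cup\{c\}\subseteq C\). Indeed, in the situation of \eqref{cov}, the variables \(Z+S\) and \(Z-S\) have positive variances and a covariance proportional to \(1/s\). If exactly one of \(S,Z\) is determined by \(X_C\), both variables have a non-zero coefficient on the other.
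\item[(ii)] We have \(u_i\ci c\cd C\) if and only if \(p=q\). This requires \(y\in C\). It also proves statement 3.
\item[(iii)] We have \(u_i\ci u_k\cd C\) if and only if \(C\cap\{y,c,w\}=\emptyset\). Indeed, given \(X_{C\cap(U\cup\{t\})}\), the sum \(S\) is correlated with each of \(X_y,X_c,X_w\), and with no \(X_{v_l}\).
\end{enumerate}

The non-colliders between two outer nodes are up-stable by (i), and the non-colliders \(u_i\to y\to c\) are up-stable by (ii). The remaining ones have the form \(t\to u_1\to m\). They are up-stable because \(t\) is independent of all other nodes given \(u_1\). So V-OUS holds.

By (iii), the colliders \(u_i\to v_l\leftarrow u_k\) are down-stable, and the colliders between \(u_i\) and \(u_k\) at \(y\) or \(w\) are not up-stable. By (ii) with \(C=\{y\}\), the colliders between \(u_i\) and \(c\) are not up-stable. Consistency now follows from Proposition \ref{gauss}.
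\end{proof}

\begin{proof}[Proof of Proposition \ref{smr}]
We keep the notation of the previous proof. Define a DAG \(H\) as follows: keep the edge \(t\to u_1\), place a complete DAG on \(v_1,\dots,v_b\), give \(c\) the parents \(U\cup\{v_1,\dots,v_b\}\), and give \(y\) and \(w\) the parents \(U\cup\{c\}\). By Proposition \ref{ordered} and the independencies at the start of the previous proof, \(P\) is Markovian to \(H\). This graph has \(\binom b2+3a+b+3\) edges, and its skeleton differs from that of \(G_0\).

1. For \(a=b^2\), we have \(n=b^2+b+4\). Then \(H\) has at most \(4n\) edges, and \(G_0\) has more than \(b^3\).

2. Consistency under SMR is immediate. The algorithm is also consistent whenever \(G_0\) is sparsest and the conditions of Theorem \ref{main} hold, since either branch then returns a DAG Markov equivalent to \(G_0\). This covers the conditions of Proposition \ref{old}, under which \(\sk(G_0)=\sk(P)\).

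Now let \(a=b=1\). Both \(G_0\) and \(H\) have seven edges, so SMR fails, and the edge \(u_1\to v_1\) is cancelled. It remains to show that \(G_0\) is sparsest. In the situation of \eqref{cov}, the conditional covariances of the pairs \((S,Z+S)\), \((Z,Z+S)\) and \((Z,Z-S)\) are proportional to \(2p\), \(2p+1/s\) and \(2q+1/s\). They remain non-zero if we also condition on whichever of \(S,Z\) is not the first member of the pair. Moreover, \(\Cov(X_t,X_{u_1}\cd X_C)=\frac12\Var(X_{u_1}\cd X_C)>0\). So \(\sk(P)\) consists of the six edges of \(G_0\) other than \(u_1\to v_1\).

Suppose that \(P\) were Markovian to a DAG with exactly these six edges. The nodes \(y\) and \(v_1\) are non-adjacent, so by \eqref{sep} and (i), one of them has both \(u_1\) and \(c\) as parents. It must be \(y\), since \(u_1\not\sim v_1\). Then \eqref{sep} gives a separating set of \(u_1,c\) that omits \(y\), contrary to (ii). Hence \(G_0\) is sparsest.
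\end{proof}

\end{document}
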